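\documentclass[final,1p,times,number]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newproof{pf}{Proof}
\newproof{pfone}{Proof of Theorem \ref{thm1}}
\newproof{pftwo}{Proof of Theorem \ref{thm2}}
\DeclareMathOperator{\trace}{trace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{A short proof of asymptotic normality for a spectral goodness-of-fit test in stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of communities in a stochastic block model can be tested with the trace of the cube of the standardized adjacency matrix. A theorem of Wu and Hu states that this statistic, with estimated parameters, is asymptotically $N(0,1)$ for a network with $n$ nodes and $o(\sqrt n)$ communities. We give a short and elementary proof under the same assumptions. Within each block, the estimated residuals are exchangeable, have average exactly zero and have average square exactly one. These facts give the limiting moments of the statistic directly. No random matrix theorem is used, and the statistic is never compared with its version for known parameters.
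\end{abstract}

\begin{keyword}
Stochastic block model \sep Goodness-of-fit test \sep Exchangeability \sep Method of moments
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{intro}

Many social and biological networks consist of groups of nodes that form links in similar ways. The standard description of such a network is the stochastic block model (SBM) \cite{HLL}. Each of $n$ nodes carries a fixed label $g_i\in\{1,\dots,K\}$, and $B$ is a symmetric $K\times K$ matrix of probabilities. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli variables with means
\[
P_{ij}=B_{g_ig_j}.
\]
We allow $K$, $g$ and $B$ to vary with $n$, and all limits are taken as $n\to\infty$.

Fitting this model requires a value of $K$. Bickel and Sarkar \cite{BS} and Lei \cite{Lei} tested a proposed value through the extreme eigenvalues of the standardized adjacency matrix. Dong et al.\ \cite{DWL} used the trace of its cube to test $K=1$, and Wu and Hu \cite{WH} extended this test to $K=K_0$ with $K_0=o(\sqrt n)$. The argument in \cite{WH} has two stages. For known $P$, normality is deduced from the central limit theorem of Wang and Yao \cite{WY} for linear spectral statistics of Wigner matrices. The estimated matrix is then treated as a perturbation of the true one. Fu et al.\ \cite{FHK} follow this plan for general network models, and He et al.\ \cite{HHB} follow it for a polynomial of degree six; for the SBM, both take $K=O(\sqrt n/\log n)$. Hu et al.\ \cite{HCZ} study the second stage in detail, decomposing the perturbation and analyzing the resulting traces separately. A related cycle count with a different normalization is treated by Jin et al.\ \cite{JKTW}.

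In this paper we prove the theorem of Wu and Hu without either stage. Estimating $B$ destroys the independence of the matrix entries, but it keeps them exchangeable within blocks and makes them satisfy two exact sum rules. One identity derived from these rules is enough to apply the method of moments to the estimated statistic itself. The only outside tools are Chebyshev's inequality and the moment convergence theorem.

Section \ref{MR} states the theorems and relates our argument to earlier work. Section \ref{proofs} contains the proofs, and Section \ref{conclusion} concludes.

\section{Main results}\label{MR}

\subsection{The linear spectral statistic}

The hypotheses of interest are
\begin{equation}\label{test}
H_0:K=K_0\quad\text{vs}\quad H_1:K>K_0 .
\end{equation}
If $P$ were known, one would set $\widetilde A_{ii}=0$ and
\[
\widetilde A_{ij}=\frac{A_{ij}-P_{ij}}{\sqrt{nP_{ij}(1-P_{ij})}}\quad(i\neq j),
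\qquad
T=\frac1{\sqrt6}\trace(\widetilde A^3).
\]

\begin{thm}[{\cite[Theorem 1]{WH}}]\label{thm1}
If the $P_{ij}$ are bounded away from $0$ and $1$, uniformly in $i$, $j$ and $n$, then $T\stackrel{d}{\longrightarrow}N(0,1)$.
\end{thm}

\begin{remark}
The bound on $P$ is not displayed in the statement in \cite{WH}, but the proof there uses it. Some such condition is necessary. If all $P_{ij}=n^{-3}$, the network is empty with probability tending to one, and $T\to0$ in probability.
\end{remark}

In practice $P$ must be estimated. As in \cite{WH}, let $\hat g$ be a strongly consistent estimator of the labels. This means that, with probability tending to one, $\hat g=g$ up to a renaming of the communities. Let $\hat B_{kl}$ be the average of $A_{ij}$ over all $i\neq j$ with $\hat g_i=k$ and $\hat g_j=l$, and put $\hat P_{ij}=\hat B_{\hat g_i\hat g_j}$. Set $\widetilde A'_{ii}=0$ and
\[
\widetilde A'_{ij}=\frac{A_{ij}-\hat P_{ij}}{\sqrt{n\hat P_{ij}(1-\hat P_{ij})}}\quad(i\neq j),
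\qquad
\hat T=\frac1{\sqrt6}\trace\big((\widetilde A')^3\big).
\]
If a denominator vanishes, $\hat T$ may be given any value. Write $n_k$ for the number of nodes with label $k$. The assumptions are those of \cite{WH}, with constants $c_0,\delta>0$ that do not depend on $n$.

\begin{assumption}\label{as1}
Every community has size $n_k\ge c_0n/K$.
\end{assumption}

\begin{assumption}\label{as2}
All entries of $B$ lie in $[\delta,1-\delta]$, and the rows of $B$ are distinct.
\end{assumption}

The following is the main theorem.

\begin{thm}[{\cite[Theorem 2]{WH}}]\label{thm2}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $\hat g$ be strongly consistent. If $K=K_0=o(\sqrt n)$, then $\hat T\stackrel{d}{\longrightarrow}N(0,1)$.
\end{thm}

\begin{remark}
The ingredients of our proof have clear precedents. The trace of the cube is a signed triangle count in the sense of Bubeck et al.\ \cite{BDER}. Proving normality by showing that cycles must occur in identical pairs is standard for independent entries; see Anderson and Zeitouni \cite{AZ} and, for block models, Banerjee \cite{Ban}. Conditions \eqref{A1} and \eqref{A2} below are the ``approximately uncorrelated'' conditions under which Hochst\"attler et al.\ \cite[Definition 4]{HKW} proved the semicircle law, with $O(n^{-s/2})$ strengthened to $o(n^{-s/2})$. Inequality \eqref{count} is an analogue for triangles of their Corollary 10. Identity \eqref{key} is a familiar device from sampling without replacement, in the spirit of Hoeffding's moment proof of the combinatorial central limit theorem \cite{Hoe}. Our contribution is to observe that the estimated matrix satisfies these moment conditions throughout the range $K=o(\sqrt n)$, and that they suffice for normality of $\hat T$.
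\end{remark}

\subsection{Hypothesis testing}

Let $\Phi$ be the standard normal distribution function. By Theorem \ref{thm2}, the test of \eqref{test} that rejects when $|\hat T|\ge\Phi^{-1}(1-\alpha/2)$ has asymptotic size $\alpha$. The test is the same as in \cite{WH}, so we refer to that paper for the sequential choice of $K$, simulations and data examples.

\section{Technical proofs}\label{proofs}

We begin with some terminology and two lemmas. A \emph{pair} is a set of two nodes. A \emph{triangle} is a set of three nodes, and its \emph{sides} are the three pairs it contains. A pair is \emph{single} in a list of pairs if it occurs there exactly once.

In both lemmas, $Y$ is for each $n$ a random symmetric $n\times n$ matrix with zero diagonal, whose entries are bounded in absolute value by a constant $M$ independent of $n$. We write $Y_e=Y_{ij}$ for $e=\{i,j\}$. The first lemma is a moment criterion for normality.

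\begin{lem}\label{lem1}
Suppose that for all fixed $d\ge s\ge1$, uniformly over lists of pairs $e_1,\dots,e_d$,
\begin{align}
\E(Y_{e_1}\cdots Y_{e_d})&=o(n^{-s/2})&&\text{if the list has $s$ single pairs},\tag{A.1}\label{A1}\\
\E(Y_{e_1}^2\cdots Y_{e_d}^2)&=1+o(1)&&\text{if $e_1,\dots,e_d$ are distinct}.\tag{A.2}\label{A2}
\end{align}
Then $Z=\trace(Y^3)/\sqrt{6n^3}\stackrel{d}{\longrightarrow}N(0,1)$.
\end{lem}

\begin{pf}
By the moment convergence theorem \cite[Section 30]{Bil}, it suffices to show that $\E Z^m$ tends to $0$ for odd $m$ and to $(m-1)!!$ for even $m$. For a triangle $t=\{i,j,k\}$ put $Y_t=Y_{ij}Y_{jk}Y_{ki}$. Since the diagonal vanishes, $\trace(Y^3)=6\sum_tY_t$, and so
\begin{equation}\label{moment}
\E Z^m=6^{m/2}n^{-3m/2}\sum_{t_1,\dots,t_m}\E(Y_{t_1}\cdots Y_{t_m}).
\end{equation}

Fix $m\geq1$. Suppose that $t_1,\dots,t_m$ cover $v$ nodes, that $u$ of these nodes lie in $t_a$ for only one index $a$, and that the list of all $3m$ sides has $s$ single pairs. Each of the $u$ nodes belongs to two single pairs, and a pair has two nodes, so $u\le s$. Also $3m\ge u+2(v-u)$. Hence
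\begin{equation}\label{count}
2v\le 3m+u\le 3m+s .
\end{equation}
Group the terms of \eqref{moment} according to $(v,s)$. The number of groups is bounded, and each has $O(n^v)$ terms. By \eqref{A1} and \eqref{count}, a group with $s\ge1$ contributes $o(n^{v-3m/2-s/2})=o(1)$. Since $Y$ is bounded, a group with $2v<3m$ also contributes $o(1)$.

By \eqref{count}, only the group with $s=0$ and $2v=3m$ remains. Here $u=0$, so every covered node lies in exactly two of the triangles. Let $t_a=\{i,j,k\}$, and let $a'$ be the other index with $i\in t_{a'}$. The sides $\{i,j\}$ and $\{i,k\}$ are not single, so both are sides of $t_{a'}$, and $t_{a'}=t_a$. Thus the group consists of the lists made of $m/2$ disjoint triangles, each appearing twice. It is empty for odd $m$. For even $m$, matching the indices and then choosing the triangles gives
\[
(m-1)!!\;\frac{n(n-1)\cdots(n-3m/2+1)}{6^{m/2}}
\]
terms, each equal to $1+o(1)$ by \eqref{A2}. Substituting in \eqref{moment} gives the required limits.\qed
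\end{pf}

The second lemma obtains the two conditions from symmetry.

\begin{lem}\label{lem2}
Let the pairs be partitioned into nonrandom blocks of size at least $L$, where $L/n\to\infty$. Suppose that for every block $b$,
\begin{enumerate}
\item[(i)] interchanging $Y_e$ and $Y_f$, for any $e,f\in b$, does not change the law of $Y$;
\item[(ii)] $\sum_{e\in b}Y_e=0$ and $\sum_{e\in b}(Y_e^2-1)=0$.
\end{enumerate}
Then \eqref{A1} and \eqref{A2} hold.
\end{lem}

\begin{pf}
Fix $d$, take $n$ so large that $L>d$, and put $\varepsilon=d/(L-d)=o(1/n)$. Let $S$ be a set of fewer than $d$ pairs, and let $F$ be a monomial in the entries indexed by $S$. Let $e\notin S$ lie in the block $b$, and let $\varphi(y)$ be either $y$ or $y^2-1$. By (i), $\E[\varphi(Y_f)F]$ is the same for all $f\in b\setminus S$. Averaging over these $f$ and using (ii), we get
\begin{equation}\label{key}
\E[\varphi(Y_e)F]=-\frac1{|b\setminus S|}\sum_{f\in b\cap S}\E[\varphi(Y_f)F],
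\qquad\text{where}\quad\frac{|b\cap S|}{|b\setminus S|}\le\varepsilon .
\end{equation}

For an integer $s\le d$, let $\mu_s$ be the maximum of $|\E(Y_{e_1}\cdots Y_{e_d})|$ over lists with at least $s$ single pairs. Always $\mu_s\le M^d$. Given such a list with $s\ge1$, apply \eqref{key} with $\varphi(y)=y$, taking for $e$ a single pair, for $S$ the set of other pairs in the list, and for $F$ the product of the other $d-1$ factors. Replacing $e$ by $f\in S$ leaves at least $s-2$ single pairs, because only $e$ and $f$ are affected. Therefore $\mu_s\le\varepsilon\mu_{s-2}$. Iteration gives $\mu_s\le M^d\varepsilon^{\lceil s/2\rceil}=o(n^{-s/2})$, which proves \eqref{A1}.

For distinct $e_1,\dots,e_d$ and $1\le j\le d$, apply \eqref{key} with $\varphi(y)=y^2-1$, $e=e_j$ and $S=\{e_1,\dots,e_{j-1}\}$. Since $Y$ is bounded,
\[
\E(Y_{e_1}^2\cdots Y_{e_j}^2)-\E(Y_{e_1}^2\cdots Y_{e_{j-1}}^2)=O(\varepsilon),
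\]
where the empty product is $1$. Summing over $j$ proves \eqref{A2}.\qed
\end{pf}

\begin{pfone}
The entries of $Y=\sqrt n\,\widetilde A$ above the diagonal are independent and uniformly bounded, with mean $0$ and variance $1$. The expectations in \eqref{A1} and \eqref{A2} are therefore exactly $0$ and $1$, and Lemma \ref{lem1} applies with $Z=T$.\qed
\end{pfone}

\begin{pftwo}
For $k\le l$, let the block $b_{kl}$ consist of the pairs whose true labels are $k$ and $l$, and let $\bar B_{kl}$ be the average of $A_e$ over $b_{kl}$. Put $n_*=\min_kn_k$. Every block has at least $L=\binom{n_*}{2}$ pairs, and $L/n\to\infty$ because $n_*/\sqrt n\ge c_0\sqrt n/K\to\infty$.

Let $\mathcal E$ be the event that $|\bar B_{kl}-B_{kl}|\le\delta/2$ for all $k\le l$. Each $\bar B_{kl}$ has mean $B_{kl}$ and variance at most $1/(4L)$, so Chebyshev's inequality gives $\PP(\mathcal E^c)\le K^2/(\delta^2L)\to0$. On $\mathcal E$ define
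\[
Y_e=\frac{A_e-\bar B_{kl}}{\sqrt{\bar B_{kl}(1-\bar B_{kl})}}\qquad(e\in b_{kl}),
\]
and note that $|Y_e|\le2/\sqrt\delta$.

We check the hypotheses of Lemma \ref{lem2} under $\PP(\,\cdot\mid\mathcal E)$. Interchanging $A_e$ and $A_f$ within a block preserves the law of $A$, all the averages $\bar B_{kl}$, and hence the event $\mathcal E$. This gives (i). The definition of $\bar B_{kl}$ and the relation $A_e^2=A_e$ yield
\[
\sum_{e\in b_{kl}}(A_e-\bar B_{kl})=0,
\qquad
\sum_{e\in b_{kl}}(A_e-\bar B_{kl})^2=|b_{kl}|\,\bar B_{kl}(1-\bar B_{kl}),
\]
which is (ii). By Lemmas \ref{lem2} and \ref{lem1}, $\PP(Z\le x\mid\mathcal E)\to\Phi(x)$ for every real $x$.

Finally, $\hat T=Z$ whenever $\mathcal E$ occurs and $\hat g$ recovers the communities. Both events have probability tending to one, so $\PP(\hat T\le x)\to\Phi(x)$.\qed
\end{pftwo}

\section{Conclusion}\label{conclusion}

We have derived the null limit of the statistic of Wu and Hu from the counting inequality \eqref{count} and the exchangeability identity \eqref{key}. The proof shows how the growth condition on $K$ enters. Each single pair enlarges the bound on the number of terms by a factor $\sqrt n$ and reduces the bound on their expectation by a factor of order $K/n$. The product of these factors tends to zero when $K=o(\sqrt n)$.

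The proof also gives slightly more than was stated. Assumption \ref{as1} and the growth condition can be replaced by the single weaker requirement $\min_kn_k/\sqrt n\to\infty$, which implies both $L/n\to\infty$ and $K^2=o(n)$. Distinctness of the rows of $B$ is not needed once a strongly consistent $\hat g$ is given. In degree-corrected models the entries of a block are no longer exchangeable, so an extension to them would need a substitute for \eqref{key}.

\end{document}
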